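# Verifying Rewards in Non-stationary Bandits under Attack: Minimax Regret and the Value of Secrecy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a $K$-armed bandit whose mean rewards drift within a variation budget $V_T$. An attacker with budget $\Phi$ sees each chosen arm and manipulates its reward, and the agent may verify $B$ of its $T$ rewards. When the attacker cannot foresee the verifications, we determine the minimax dynamic regret in all five parameters, up to universal constants. The damage has four regimes, including a plateau on which a $K$-fold increase of $\Phi$ gains the attacker only a constant factor. The number of verifications needed to cancel a harmful attack is of the order of the median of $\Phi$, $K\Phi$ and $(KV_T)^{1/3}T^{2/3}$. When verifications are announced, we determine the rate up to logarithmic factors, and it can be polynomially worse. We also find the optimal trade-off for an agent that does not know $\Phi$.**

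***Index Terms*—bandit, variation budget, reward attack, verification, minimax regret**

## I. Introduction

Bandit algorithms often learn from feedback that others can forge, such as clicks and ratings. An attacker who sees the chosen arm can mislead standard algorithms at sublinear cost [3], [4]. Defenses against a bounded attacker are known when the benchmark is a fixed arm [5], [6], [7].

Yang, Liu and Lai [1] brought this problem to the variation-budget model of [2], where the attack-free minimax regret is of order $R_0=(KV_T)^{1/3}T^{2/3}$. Their attacks succeed whether or not the victim's restart schedule is known. For fixed $K$ and the best batch size, their defense has regret bound $O(R_0+\sqrt{V_T\Phi T\log T})$. They also observe that an unbounded attacker cannot be resisted.

A platform can, however, confirm a few of its rewards. In a stationary environment this is very effective. Rangi et al. [8] show that, for fixed gaps, $\Theta(\log T)$ verifications are necessary and sufficient to recover logarithmic regret under unlimited attack. With $B$ verifications, they obtain regret $\tilde O(\min\{\Phi,T/\sqrt B\})$ against a weaker attacker who does not see the current arm. Shi [9] studies verification in cooperative bandits. Discarding all unverified feedback gives the label-efficient bandit problem [10].

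Under drift, a verified reward goes out of date, and a suspicious reward may be a real change. We therefore ask: *how much is a verification worth in a non-stationary environment, and does it matter whether the attacker knows when it will happen?* To our knowledge, neither question has been studied. We answer both with matching attacks and defenses. In general, the optimal regret is polynomially smaller than what one gets from the verified rewards alone or from the reports alone.

Several ingredients are borrowed. We use the restarts of [2], the Tsallis sampling rule of [10], [11], and a doubly robust estimator as in [12]. Exploration that depends on how far an arm lags appears in [13], and hiding a change in a rarely explored window appears in [14]. The main new step is to mix two learning rates on the same estimates, so that the slow component absorbs the rare, very large corrections produced by verification.

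Section II sets up the model. Sections III and IV give the attacks and defenses, and Section V concludes. All proofs are in the Appendix.

## II. Problem Formulation

### A. Non-stationary environment

There are $K\ge2$ arms and $T$ steps. The rewards $X_t(a)\in[0,1]$ are independent across steps, with distributions fixed in advance. Their means satisfy

$$\sum_{t=1}^{T-1}\max_a|\mu_{t+1}^a-\mu_t^a|\le V_T,\qquad 1\le V_T\le T/K .$$

Write $\mu_t^*=\max_a\mu_t^a$, and let $V_j$ denote the variation inside the $j$-th batch of a restarting algorithm.

### B. Reward attack and verification

At step $t$ the agent pulls $a_t$. The attacker sees $a_t$ and $X_t=X_t(a_t)$, and reports $\tilde X_t\in[0,1]$. It may know the environment, the policy and the whole past. With $c_t=\tilde X_t-X_t$, its budget is $\mathbb E\sum_t|c_t|\le\Phi$ as in [1], where $0\le\Phi\le T$.

The agent may *verify* at most $B\in\{0,\dots,T\}$ steps. On those steps it also sees $X_t$. We consider two scenarios.

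- **Scenario I (announced).** The agent decides whether to verify when it pulls the arm, and the attacker sees the decision before reporting.
- **Scenario II (secret).** The agent decides after the report has been made.

The agent knows $K,T,V_T,B$ and, unless stated otherwise, $\Phi$.

### C. Performance metric

Let $R^\pi(\Phi)$ be the supremum of $\mathbb E\sum_t(\mu_t^*-\mu_t^{a_t})$ over environments and attackers under policy $\pi$. This is the dynamic regret with original rewards of [1]. Its infimum over policies is $R^*_{\rm I}$ or $R^*_{\rm II}$, according to the scenario.

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only. Put

$$r_0=\frac{R_0}{T}=\Big(\frac{KV_T}{T}\Big)^{1/3},\qquad \phi=\frac\Phi T,\qquad \nu=\frac{KV_T}{B},\qquad d=\min\Big\{1,\frac KB\Big\},$$

and define

$$g_{\rm I}=\min\big\{1,\ (K\phi)^{1/2},\ (K^2\phi^2\nu)^{1/5},\ \nu^{1/3}\big\},$$

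$$g_{\rm II}=\min\big\{1,\ (K\phi)^{1/2},\ (K\phi\nu)^{1/3},\ \max\{\nu^{1/2},(\phi\nu)^{1/3}\}\big\}.$$

When $B=0$, terms containing $\nu$ are read as $+\infty$.

## III. Attack

The attackers in this section respect their budgets on every run.

### A. Lower bounds for a known budget

We use two attacks. In the *hiding attack*, a slightly inferior arm occasionally becomes the best, and the attacker erases just enough of its rewards to conceal the change. Exposing a change of size $\epsilon$ takes about $1/\epsilon^2$ announced verifications. It takes only $1/\epsilon$ secret ones, because catching one false report is enough.

A richer attacker can use the *smoke attack*. It lies at random about every arm, so that one false report no longer identifies a change.

**Theorem III.1.** *We have $R^*_{\rm I}\gtrsim(r_0+g_{\rm I})T$ and $R^*_{\rm II}\gtrsim(r_0+g_{\rm II})T$.*

### B. Lower bound for an unknown budget

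A policy that does well without attack must explore little, which makes hiding cheaper.

**Theorem III.2.** *In Scenario II, suppose $R^\pi(0)=\rho T$. Then, for every $\Phi$,*

$$R^\pi(\Phi)\gtrsim\big(\rho+g_{\rm II}+\min\{d,\ K\phi/\rho\}\big)T .$$

## IV. Defense

Both defenses take an input $r\in[r_0,1]$, the regret per step that they aim for. They restart every $\Delta_T$ steps and use learning rate $\eta$, where

$$\Delta_T=\lceil rT/V_T\rceil,\qquad \eta=\sqrt K\,V_T/(r^2T).$$

There are $m\le2V_T/r$ batches. Since $rT/V_T\ge1$ and $r^3\ge KV_T/T$,

$$2V_T\Delta_T\le4rT,\qquad 2m\sqrt K/\eta\le4rT,\qquad \eta\sqrt K\,T\le rT. \tag{1}$$

For a loss vector $L$ and a rate $u>0$, let $\sigma_u(L)$ be the distribution

$$\sigma_u(L)_a=\big(u(L_a-z)\big)^{-2},$$

where $z<\min_aL_a$ makes the entries sum to one.

### A. Scenario I

Announced verifications are simply clean samples. We use them to discard bad arms, after which heavy exploration is cheap.

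**Algorithm 1.** Set $\epsilon=\min\{1,\max\{r,4\sqrt{\nu\ln T/r}\}\}$ and $\lambda=r/\epsilon$. In each batch, start with all arms and do the following until the batch ends.

1. For each $i=1,2,\dots$ with $2^{-i}\ge\epsilon$, pull and verify every surviving arm $\lceil2\cdot4^i\ln T\rceil$ times. Discard the arms whose average in this phase is more than $2^{1-i}$ below the largest.
2. Set $L=0$ on the survivors. At each remaining step, draw $a_t$ from $p=(1-\lambda)\sigma_\eta(L)+\lambda\cdot\text{uniform}$, and add $(1-\tilde X_t)/p_{a_t}$ to $L_{a_t}$.

**Theorem IV.1.** *With $r=\min\{1,\max\{r_0,4g_{\rm I}\ln T\}\}$, Algorithm 1 verifies at most $B$ steps and has regret $\lesssim(r_0+g_{\rm I})T\ln^2T$.*

### B. Scenario II

A secret verification reveals $c_t$ and so allows an unbiased correction of the reports. The correction is large, and it can make an unlikely arm the leader in one step. The slow distribution $s$ below ensures that any arm capable of such a jump is already pulled often, and is therefore expensive to attack.

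**Algorithm 2.** Set

$$\theta=\frac{B}{2T\sqrt K},\qquad \zeta=\min\Big\{\eta,\frac\theta2\Big\},\qquad \lambda=\min\Big\{1,\max\Big\{r,\frac{r^2}{4\nu}\Big\}\Big\}.$$

Set $L=0$ at the start of each batch. At each step:

1. Let $f=\sigma_\eta(L)$, $s=\sigma_\zeta(L)$ and $p=(1-\lambda)f+\lambda s$. Draw $a=a_t$ from $p$ and receive $\tilde X_t$.
2. Let $q=\min\{1,\theta\sqrt{s_a}/p_a\}$. Draw $Z_t\sim\mathrm{Bernoulli}(q)$, and verify if $Z_t=1$.
3. Add $x_t=(1-\tilde X_t+Z_tc_t/q)/p_a$ to $L_a$.

If a verification would exceed the budget, omit it and pull arm 1 from then on.

**Theorem IV.2.** *Algorithm 2, tuned as in Appendix E, has regret $\lesssim(r_0+g_{\rm II})T$. Hence*

$$R^*_{\rm II}\asymp(KV_T)^{1/3}T^{2/3}+g_{\rm II}\,T .$$

For $B\le KV_T$, verification does not change the order of the regret. For $B\ge KV_T$ there are four regimes.

TABLE I: Damage caused by the attack in Scenario II

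| Attack rate $\phi$ | $g_{\rm II}T$ | Matching attack |
|---|---|---|
| $[0,\ \nu^2/K]$ | $\sqrt{K\Phi T}$ | hide rare, large changes |
| $[\nu^2/K,\ \sqrt\nu/K]$ | $R_0\,(K\Phi/B)^{1/3}$ | hide changes of intermediate size |
| $[\sqrt\nu/K,\ \sqrt\nu]$ | $T\sqrt{KV_T/B}$ | hide frequent, small changes |
| $[\sqrt\nu,\ 1]$ | $R_0\,(\Phi/B)^{1/3}$ | smoke |

An attack with $\Phi\lesssim R_0^2/(KT)$ is harmless. For a larger one, solving $g_{\rm II}\lesssim r_0$ shows that a sublinear attack-free rate is recovered exactly when

$$B\gtrsim\operatorname{median}\{\Phi,\ R_0,\ K\Phi\}.$$

Secrecy matters greatly. At $\Phi=R_0=o(T)$, the attack is cancelled by $R_0$ secret verifications, while Theorem III.1 requires $\Omega(T)$ announced ones.

For example, take fixed $K$ and the values $V_T=T^{0.001}$ and $\Phi=T^{0.861}$ used in [1], where the regret exponent is $0.931$. With $B=\sqrt T$, the optimal exponent is about $0.834$ in Scenario I and $0.787$ in Scenario II.

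### C. Unknown attack budget

Secret verifications also let the agent measure the damage. In Algorithm 2, put $y_t=Z_tc_t/(qp_a)$ if $q<1$, and $y_t=0$ otherwise. The agent can compute

$$W_t=\begin{cases}4\eta s_a^{3/2}y_t^2,& r^2\ge4\nu,\\ |y_t|\min\{1,4Ks_a\},& r^2<4\nu.\end{cases}$$

**Algorithm 3.** Given $\rho\in[r_0,1]$, let $\beta_i=2^i\max\{\rho,d\}$. Run levels $i=0,1,\dots$, each a fresh copy of Algorithm 2, sharing one verification budget. Level $0$ uses $r=\rho$, and level $i\ge1$ uses $r=\beta_i$. Level $i$ ends once its sum of $W_t$ exceeds $\beta_iT$. A level with $\beta_i>1$ instead pulls arm 1 until the end.

**Theorem IV.3.** *Let $B\ge\max\{K,6\ln T\}$. Simultaneously for all $\Phi$, Algorithm 3 satisfies*

$$R^\pi(\Phi)\lesssim\big(\rho+g_{\rm II}+\min\{d,\ K\phi/\rho\}\big)T .$$

*Moreover, over policies that do not know $\Phi$,*

$$\inf_\pi\sup_\Phi\frac{R^\pi(\Phi)}{R^*_{\rm II}}\asymp1+\Big(\frac{KT}{BR_0}\Big)^{1/3}.$$

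By Theorem III.2, every policy is matched up to a constant, at all attack budgets at once, by Algorithm 3 with some $\rho$. Not knowing $\Phi$ costs only a constant factor exactly when $B\gtrsim K^{2/3}(T/V_T)^{1/3}$.

## V. Conclusion

We have determined what a verification budget is worth when rewards both drift and are attacked. Logarithmically many verifications no longer suffice: cancelling a harmful attack takes at least a constant number per unit of attack cost, and can take far more if they are announced. Our defenses assume that $V_T$ is known. Removing that assumption, and closing the logarithmic gap in Scenario I, remain open.

## Appendix

### A. Proof of Theorem III.1

Theorem 1 of [2] states that, for $K\ge2$ and $V_T\in[1/K,T/K]$, every policy has worst-case regret $\gtrsim R_0$ with Bernoulli rewards. Without attack, verification reveals nothing new, so this bound applies here.

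For the other terms we draw the environment at random before play. We use the bound $\mathrm{kl}(\alpha,\alpha')\le(\alpha-\alpha')^2/(\alpha'(1-\alpha'))$ for Bernoulli distributions.

**The hiding attack.** Let $k=3$ in Scenario I and $k=2$ in Scenario II, and put

$$x=\min\Big\{1,\ (K\phi)^{1/2},\ \nu^{1/k},\ \big((K\phi)^{k-1}\nu\big)^{1/(2k-1)}\Big\}.$$

We prove that the regret is $\gtrsim xT$. Since $R_0\ge1$, we may assume $xT\ge96$.

Let $v=\max\{x,x^2/(K\phi)\}\in[x,1]$, $\epsilon=v/24$ and $\gamma=x/(4v)$. Let $\chi=9\epsilon^2$ in Scenario I and $\chi=4\epsilon$ in Scenario II. From $x^2/v\le K\phi$ and $xv^{k-1}\le\nu$ we get

$$\gamma\le\tfrac14,\qquad \epsilon\le\tfrac1{24},\qquad 24\gamma^2\epsilon\le K\phi,\qquad 288\gamma\epsilon\chi\le\nu. \tag{2}$$

Take $M=\lceil\max\{1/\gamma,12\chi B/K\}\rceil\le T$ consecutive windows of length $\ell=\lfloor T/M\rfloor$, so that $M\ell\ge T/2$.

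Rewards are Bernoulli. Ordinarily arm 1 has mean $1/2$ and the others have mean $1/2-\epsilon$. Each window is made *special* by an independent coin of bias $\gamma$, until a quota of $\lceil2\gamma M\rceil\le3\gamma M$ special windows is reached. In a special window, a uniformly chosen arm $a\ne1$ has mean $1/2+\epsilon$. By (2), the variation is at most

$$12\gamma\epsilon M\le\max\{24\epsilon,\ 288\gamma\epsilon\chi B/K\}\le V_T .$$

Represent a reward of the special arm as $X=\max\{Y,F\}$, where $Y\sim\mathrm{Bernoulli}(1/2-\epsilon)$ and the *flag* $F\sim\mathrm{Bernoulli}(4\epsilon/(1+2\epsilon))$ are independent. The attacker acts on all pulls of this arm in Scenario II, and on the unverified pulls in Scenario I. It samples $(Y,F)$ given $X$ and reports $Y$, at cost at most $F$.

The attacker turns honest for the rest of the window as soon as the number of flags, including the current one, exceeds $h=8\gamma\epsilon\ell/K$. Its total cost is therefore at most $3\gamma Mh\le24\gamma^2\epsilon T/K\le\Phi$.

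**Regret in one window.** Condition on everything before a window, and suppose the quota has not been reached. Consider the record of the agent's observations in the window, together with the flags on the pulls where the attacker would act. Let $Q_a$ be its law when $a$ is special and $h$ is replaced by $\infty$. Let $P$ be its law in an ordinary window, with independent dummy flags. Let $n_a$ and $b_a$ be the expected numbers of pulls and verified pulls of $a$ under $P$.

In Scenario II, the two records can be coupled until a verified pull of $a$ is flagged, so $\mathrm{TV}(P,Q_a)\le4\epsilon b_a$. In Scenario I, only verified pulls of $a$ differ, each with divergence at most $18\epsilon^2$. The chain rule and Pinsker's inequality then give $\mathrm{TV}(P,Q_a)\le3\epsilon\sqrt{b_a}$. In both cases

$$\mathrm{TV}(P,Q_a)\le\tfrac14+\chi b_a .$$

Consider the event that $a$ receives at most $h$ flags and at most $\ell/2$ pulls. By Markov's inequality, its probability under $P$ is at least $1-4\epsilon n_a/h-2n_a/\ell$. On this event the limit $h$ has no effect, and a special window has regret at least $\epsilon\ell/2$.

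Put $n=\sum_{a\ne1}n_a$ and $b=\sum_{a\ne1}b_a$. The expected regret of the window is at least

$$(1-\gamma)\epsilon n+\frac{\gamma\epsilon\ell}2\Big(\frac34-\frac{\chi b+4\epsilon n/h+2n/\ell}{K-1}\Big)\ \ge\ \frac{\gamma\epsilon\ell}2\Big(\frac34-\frac{2\chi b}K\Big),$$

because the coefficient of $n$ is at least $\epsilon(1/2-2\gamma)\ge0$.

By Markov's inequality, each window starts below the quota with probability at least $1/2$. Such a window is ordinary with probability at least $3/4$, so the expected sum of $b$ over these windows is at most $4B/3$. The total regret is thus at least

$$\frac{\gamma\epsilon\ell}2\Big(\frac{3M}8-\frac{8\chi B}{3K}\Big)\ge\frac{\gamma\epsilon\ell M}{16}\gtrsim xT .$$

In Scenario I we have $x=g_{\rm I}$. In Scenario II we have $x=g_{\rm II}$ if $\phi\le\sqrt\nu$.

**The smoke attack.** It remains to treat Scenario II with $\phi>\sqrt\nu$. Here $g_{\rm II}\le(\phi\nu)^{1/3}\le\phi$. Put

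$$\psi=\frac\phi{32},\qquad \epsilon=\frac{(\phi\nu)^{1/3}}{64}\le\frac\psi2,\qquad M=\Big\lceil\frac{128\epsilon^2B}{\psi K}\Big\rceil\le T,\qquad \ell=\lfloor T/M\rfloor .$$

Each of the $M$ windows is independently ordinary with probability $1/2$, and then all means are $1/2$. Otherwise one uniformly chosen arm is special and has mean $1/2+\epsilon$. Leftover steps keep the last means. The variation is at most $\epsilon(M-1)\le V_T$.

The attacker samples its report $Y$ given $X$ so that the pair has the following law. The report $Y$ is a fair bit, and given $Y$, we have $X\ne Y$ with probability $\psi$. The one exception is the special arm with $Y=0$, where this probability is $\psi+2\epsilon$. This law gives $X$ the required mean.

Condition on the past of a window, and let $b$ be its expected number of verifications if it is ordinary. Only verified pulls of the special arm distinguish the two cases, each with divergence at most $8\epsilon^2/\psi$. By Pinsker's and Jensen's inequalities, the expected regret of the window is at least

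$$\frac{\epsilon\ell}2\Big(1-\frac1K-\sqrt{\frac{4\epsilon^2b}{\psi K}}\Big).$$

The expected sum of $b$ is at most $2B$. Applying Jensen's inequality again, the total is at least $\epsilon\ell M/8$.

The expected cost is at most $2\psi T=\Phi/16$. Stopping the attack before it exceeds $\Phi$ therefore changes the run with probability at most $1/16$. The regret in the windows never exceeds $\epsilon\ell M$, so at least $\epsilon\ell M/16\gtrsim g_{\rm II}T$ remains. ∎

### B. Proof of Theorem III.2

We have $R^\pi(\Phi)\ge\rho T\gtrsim1$, and Theorem III.1 supplies the term $g_{\rm II}$. Put $x=\min\{d,K\phi/\rho\}$. We may assume $\rho\le1/64$ and $xT\ge17$. Take $M=\lceil16/x\rceil\le T$ windows of length $\ell=\lfloor T/M\rfloor$.

In the base run there is no attack, arm 1 always pays $1/2$, and the others pay $1/4$. The others are pulled at most $4\rho T$ times in expectation.

Choose a window and an arm $a\ne1$ uniformly. In the alternative run, $a$ pays $3/4$ in that window, which uses variation at most $1$. The attacker reports $1/4$ while its budget lasts.

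Let $N$ count the pulls of $a$ in that window in the base run, so that $\mathbb EN\le8\rho T/(MK)$. By Markov's inequality:

- one of these pulls is verified with probability at most $2B/(MK)\le1/8$;
- $\Pr(N/2>\Phi)\le4\rho/(MK\phi)\le1/4$;
- $\Pr(N>\ell/2)\le16\rho\le1/4$.

With probability at least $3/8$ none of these events occurs. The agent then acts identically in both runs, and its regret in the alternative is at least $\ell/8\gtrsim xT$. ∎

### C. Properties of the sampling rule

Let

$$F_u(L)=\min_p\Big\{\langle p,L\rangle-\frac2u\sum_a\sqrt{p_a}\Big\},$$

where $p$ ranges over distributions. This function is concave with gradient $\sigma_u(L)$, and $F_u(0)=-2\sqrt K/u$. Taking $p$ to be a point mass or uniform gives, for every $a$,

$$F_u(L)-F_u(0)\le\min\Big\{L_a+\frac{2\sqrt K}u,\ \frac1K\sum_kL_k\Big\}. \tag{3}$$

Let $\delta_a=L_a-\min_kL_k$ be the *lag* of arm $a$. The leading arm has probability in $[1/K,1]$, so

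$$1+u\delta_a\le\sigma_u(L)_a^{-1/2}\le\sqrt K+u\delta_a. \tag{4}$$

Fix $L$ and $a$, and write $\sigma(x)=\sigma_u(L+xe_a)_a$. Define

$$D_u(x)=x\sigma(0)-F_u(L+xe_a)+F_u(L)=\int_0^x\big(\sigma(0)-\sigma(w)\big)\,dw .$$

The normalizer $z$ is nondecreasing in each coordinate of $L$, and it shifts by $x$ when all coordinates do. Hence $\sigma(x)^{-1/2}$ is nondecreasing and $u$-Lipschitz. Comparing $\sigma(w)$ with $(\sigma(0)^{-1/2}+uw)^{-2}$ and integrating gives

$$D_u(x)\le\frac{u\,\sigma(0)^{3/2}x^2}{1+ux\sqrt{\sigma(0)}} \tag{5}$$

whenever the denominator is positive.

Finally, for $x\ge0$ and any real $y$,

$$D_u(x+y)\le D_u(x)+|y|\,\sigma(-|y|). \tag{6}$$

For $y\ge0$, this follows from $D_u'\le\sigma(0)\le\sigma(-y)$. For $y<0$, convexity gives $D_u(x+y)\le\max\{D_u(x),D_u(y)\}$, and $D_u(y)\le|y|\sigma(y)$.

### D. Proof of Theorem IV.1

If $\epsilon=1$, nothing is verified. Otherwise each batch uses at most $4K\ln T/\epsilon^2$ verifications, and the total is at most $B/2$. The regret bound is trivial if $r=1$, so assume $r<1$.

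**Elimination.** By Hoeffding's inequality, each completed phase average is within $2^{-i}$ of its conditional expectation except with probability $2T^{-4}$. There are at most $T$ averages, so failures add at most $1$ to the regret.

Suppose none fails, and let $\bar\mu$ be the vector of means at the start of batch $j$. Each phase average is then within $2^{-i}+V_j$ of the arm's entry of $\bar\mu$. Consequently, a phase lowers the best surviving entry by at most $2V_j$. After phase $i$, the surviving entries differ by at most $2^{2-i}+2V_j$.

There are at most $\log_2T$ phases. After $i$ of them, every survivor has per-step regret $\lesssim2^{-i}+V_j\ln T$. The survivor $a^*$ with the best entry has per-step regret $\lesssim V_j\ln T$. The elimination steps, the uniform component of $p$, and the regret of $a^*$ therefore contribute

$$\lesssim mK\ln T/\epsilon+\lambda\epsilon T+V_T\Delta_T\ln T\lesssim rT\ln T .$$

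**The remaining steps.** Condition on the outcome of the elimination, and let $f=\sigma_\eta(L)$. By (3) and (5), the sum over the rest of a batch of

$$(1-\lambda)\big(f_{a_t}-\mathbf 1[a_t=a^*]\big)(1-\tilde X_t)/p_{a_t}$$

has expectation at most $2\sqrt K/\eta$ plus $\eta\sqrt K$ per step. Replacing $\tilde X_t$ by $X_t$ changes a term by at most $(1-\lambda)K|c_t|/\lambda$. After that replacement, the expectation is $1-\lambda$ times the true regret of $f$ against $a^*$. By (1), the total regret is

$$\lesssim rT\ln T+(1-\lambda)K\Phi\epsilon/r .$$

If $\epsilon=r$, the last term vanishes. Otherwise $r<\epsilon\le4\sqrt{\nu\ln T/r}$. Since $r\ge4g_{\rm I}\ln T$, this excludes $g_{\rm I}=\nu^{1/3}$. In the two remaining cases, $K\phi\epsilon/r$ is at most $g_{\rm I}^2/r$ or $4(g_{\rm I}^5\ln T/r^3)^{1/2}$, respectively. Both are at most $r$. ∎

### E. Proof of Theorem IV.2

Define

$$\kappa(r)=\begin{cases}8\nu/r^2,&r^2\ge4\nu,\\ \min\{4K/r,\ 16K\nu/r^2\},&r^2<4\nu.\end{cases}$$

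The second expression bounds $\kappa(r)$ in both cases. Write $g=g_{\rm II}$. Checking the three nonconstant terms in its definition gives

$$\kappa(r)\,\phi\le8g^2/r\qquad\text{whenever }2g\le r\le1. \tag{7}$$

Since $(K\phi\nu)^{1/3}$ is a weighted geometric mean of $\sqrt{K\phi}$ and $\nu$, we also have

$$g\ge\min\{1,\nu,\sqrt{K\phi}\}. \tag{8}$$

Let $\mathbb E_t$ denote expectation given the history before step $t$.

**Lemma 1.** *Run Algorithm 2 with any real $B>0$ and no cap on verifications, from any starting step until a stopping time. Then $\mathbb E_tZ_t\le B/(2T)$, $W_t\le4KT/B$ and $\mathbb E_tW_t\le\kappa(r)\mathbb E_t|c_t|$. The expected regret of the run is at most $16rT+\mathbb E\sum_tW_t$.*

*Proof.* First, $\mathbb E_tZ_t\le\theta\sum_a\sqrt{s_a}\le B/(2T)$.

The coin $Z_t$ is drawn after the report. Hence, whatever the attacker does,

$$\mathbb E_t\big[x_t\mathbf 1[a_t=k]\big]=1-\mu_t^k\qquad\text{for every arm }k. \tag{9}$$

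Write $a=a_t$ and $x_t=x^0+y_t$. Whether $q=1$ or $q<1$, we have

$$0\le x^0\le1/p_a,\qquad |y_t|\le1/(\theta\sqrt{s_a}).$$

Let $S_t=(1-\lambda)D_\eta(x_t)+\lambda D_\zeta(x_t)$. We prove the two bounds on $W_t$ together with

$$\mathbb E_tS_t\le4\eta\sqrt K+\mathbb E_tW_t. \tag{10}$$

Note that $\eta/\theta=2\nu/r^2$.

*Case $r^2\ge4\nu$.* Here $\zeta=\eta\le\theta/2$ and $p=f=s$. The denominator in (5) is at least $1/2$, so

$$S_t\le2\eta p_a^{3/2}x_t^2\le4\eta p_a^{-1/2}+W_t .$$

Averaging over $a$ gives (10). If $q<1$, then $q=\theta/\sqrt{p_a}$ and $W_t=4(\eta/\theta)Z_tc_t^2/q$. This is at most $2/\theta\le4KT/B$, and its average over $Z_t$ is at most $\kappa(r)|c_t|$.

*Case $r^2<4\nu$.* Here $\zeta=\theta/2<\eta$. Let $L'=L-|y_t|e_a$, and let $\delta'$ be the lag of $a$ in $L'$, so that $\delta_a\le\delta'+|y_t|$. For $u\in\{\zeta,\eta\}$, inequality (4) gives

$$s_a^{-1/2}\le\sqrt K+\zeta\delta'+\zeta|y_t|\le\sqrt K(1+u\delta')+\tfrac12s_a^{-1/2}.$$

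Applying (4) to $L'$ now yields the key estimate

$$\sigma_u(L')_a\le(1+u\delta')^{-2}\le4Ks_a .$$

By (5) and (6),

$$S_t\le\frac{\eta\big((1-\lambda)f_a^{3/2}+\lambda s_a^{3/2}\big)}{p_a^2}+W_t\le\frac{\eta(\sqrt{f_a}+\sqrt{s_a})}{p_a}+W_t ,$$

which gives (10). Also $W_t\le2\sqrt{Ks_a}\,|y_t|\le2\sqrt K/\theta=4KT/B$. The average of $W_t$ over $Z_t$ is at most $4Ks_a|c_t|/p_a\le4K|c_t|/\lambda=\kappa(r)|c_t|$.

*Summing over a batch.* Let $a^*$ be the best arm at the start of batch $j$, so that $\mu_t^*-\mu_t^{a^*}\le2V_j$ throughout the batch. With $L$ the final loss vector, telescoping gives

$$\sum_tp_{a_t}x_t=(1-\lambda)\big(F_\eta(L)-F_\eta(0)\big)+\lambda\big(F_\zeta(L)-F_\zeta(0)\big)+\sum_tS_t .$$

Subtract $L_{a^*}$ and take expectations. By (9) and optional stopping, the left side becomes the true regret against $a^*$.

If $\zeta=\eta$, then by (3) the potential terms contribute at most $2\sqrt K/\eta$ per batch. Otherwise the slow potential adds $\lambda\,\mathbb E[F_\zeta(L)-F_\zeta(0)-L_{a^*}]$. By (3) and (9), this expectation is at most both $2\sqrt K/\zeta=8KT/B$ and the batch length. Over all batches the addition is at most $\lambda T\min\{1,16\nu/r\}\le4rT$.

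The regret is therefore at most

$$2V_T\Delta_T+2m\sqrt K/\eta+4rT+4\eta\sqrt K\,T+\mathbb E\sum_tW_t ,$$

and (1) completes the proof. ∎

**Tuning and the cap.** If $g>1/2$ the theorem is trivial. Otherwise let $r=\max\{r_0,2g\}$. Up to and including the first step that requests a verification beyond the budget, the capped and uncapped algorithms have the same arms and reports. We apply Lemma 1 until that step, and charge $T$ if it occurs.

Suppose $g\ge\nu$. Since $\mathbb E\,2^{\sum_tZ_t}\le e^{B/2}$, the cap is exceeded with probability at most $e^{-B/6}\le3/B\le2g$. By (7), the regret is at most $16rT+2rT+2gT$.

Suppose $g<\nu$, which includes $B=0$. Then $g=\sqrt{K\phi}$ by (8). Run the algorithm with $1/T$ in place of $B$ in its parameters, including $\nu$. It requests a verification with probability at most $1/T$. Since $\kappa(r)\le4K/r$ for every $\nu$, the regret is at most $17rT+1$.

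Theorem III.1 gives the matching lower bound. ∎

### F. Proof of Theorem IV.3

**Upper-bound the regret.** As in Appendix E, the cap adds at most $Te^{-B/6}\le1$. Let $P_i$ be the probability of reaching level $i$.

Since $W_t\le4dT$, the sum of $W_t$ in level $i$ is at most $5\beta_iT$. By Lemma 1, level $i\ge1$ contributes at most $21\beta_iTP_i$. This also holds trivially when $\beta_i>1$.

Let $\omega=\min\{\beta_0,K\phi/\rho\}$. In level $0$, the expected sum of $W_t$ is at most $4K\Phi/\rho$. Hence this level contributes at most $16\rho T+5\omega T$, and Markov's inequality gives $\beta_1P_1\le8\omega$.

The levels with $\beta_i<4g$ satisfy $\sum\beta_i\le8g$. For $i\ge2$ with $\beta_i\ge4g$, either $\beta_{i-1}>1$ and $P_i=0$, or (7) and Markov's inequality give

$$P_i\le\kappa(\beta_{i-1})\phi/\beta_{i-1}\le32g^2/\beta_i^2 .$$

These levels satisfy $\sum\beta_iP_i\le16g$. The total regret is thus $\lesssim(\rho+\omega+g)T$. Since $\omega\le\rho+\min\{d,K\phi/\rho\}$, the first claim follows.

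**The optimal ratio.** Note that $d/r_0=KT/(BR_0)$. If $d\le r_0$, the choice $\rho=r_0$ gives a constant ratio.

Otherwise let $\Lambda=(d/r_0)^{1/3}$ and choose $\rho=\Lambda r_0$, so that $d/\rho=\Lambda^2$. Using $d\le\min\{1,\nu\}$ and (8),

$$\min\{d,K\phi/\rho\}\le\min\{d,\Lambda\sqrt{K\phi}\}\le\Lambda g .$$

The ratio is therefore $\lesssim\Lambda$.

Conversely, let any policy have $R^\pi(0)=\rho T$, so that $\rho\gtrsim r_0$. Its ratio at $\Phi=0$ is $\gtrsim\rho/r_0$, which suffices if $\rho\ge d$.

If $\rho<d$, take $K\phi=\rho d$. Theorem III.2 gives $R^\pi(\Phi)\gtrsim dT$, while Theorem IV.2 gives $R^*_{\rm II}\lesssim\sqrt{\rho d}\,T$. The worst ratio is then $\gtrsim\max\{\rho/r_0,\sqrt{d/\rho}\}\ge\Lambda$. ∎

## References

[1] C. Yang, G. Liu and L. Lai, "Stochastic bandits with non-stationary rewards: Reward attack and defense."

[2] O. Besbes, Y. Gur and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," NeurIPS, 2014.

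[3] K.-S. Jun, L. Li, Y. Ma and X. Zhu, "Adversarial attacks on stochastic bandits," NeurIPS, 2018.

[4] Y. Ma and Z. Zhou, "Adversarial attacks on adversarial bandits," ICLR, 2023.

[5] X. Wang et al., "Stochastic bandits robust to adversarial attacks," arXiv:2408.08859.

[6] L. Yang, M. Hajiesmaili, M. S. Talebi, J. C. S. Lui and W. S. Wong, "Adversarial bandits with corruptions: Regret lower bound and no-regret algorithm," NeurIPS, 2020.

[7] Q. Di and Q. Gu, "Nearly minimax optimal regret for adversarial linear bandits with strong corruptions," arXiv:2610.38243.

[8] A. Rangi, L. Tran-Thanh, H. Xu and M. Franceschetti, "Saving stochastic bandits from poisoning attacks via limited data verification," AAAI, 2022.

[9] M. Shi, "Communication-corruption coupling and verification in cooperative multi-objective bandits," arXiv:2601.11924.

[10] J.-Y. Audibert and S. Bubeck, "Regret bounds and minimax policies under partial monitoring," JMLR, 2010.

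[11] J. Zimmert and Y. Seldin, "Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits," JMLR, 2021.

[12] M. Dudík, J. Langford and L. Li, "Doubly robust policy evaluation and learning," ICML, 2011.

[13] V. Dani and T. P. Hayes, "How to beat the adaptive multi-armed bandit," arXiv:cs/0602053.

[14] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," ALT, 2011.
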